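# A Short Proof of the Error Bound for Neural Collapse under the MSE Loss

Claude

*Autonomous unpublished manuscript*

## 1 Preliminaries and Main Results

Consider $K$ classes with $n$ samples each. Let $N:=nK$, and let $Y:=\mathbf 1_n^T\otimes I_K$ be the label matrix, so that $YY^T=nI_K$. The unconstrained feature model with the mean squared error (MSE) loss has a classifier $W\in\mathbb R^{d\times K}$, features $H\in\mathbb R^{d\times N}$, and possibly a bias $b\in\mathbb R^K$. Given $\lambda_W,\lambda_H,\lambda_b>0$, its two versions are

$$
\min_{W,H}\ F(W,H):=\frac1{2N}\|W^TH-Y\|_F^2+\frac{\lambda_W}2\|W\|_F^2+\frac{\lambda_H}2\|H\|_F^2, \tag{1}
$$

$$
\min_{W,H,b}\ \tilde F(W,H,b):=\frac1{2N}\|W^TH+b\mathbf 1_N^T-Y\|_F^2+\frac{\lambda_W}2\|W\|_F^2+\frac{\lambda_H}2\|H\|_F^2+\frac{\lambda_b}2\|b\|^2. \tag{2}
$$

Throughout, we write

$$
\mu:=K\sqrt{n\lambda_W\lambda_H},\quad c:=1-\mu,\quad \beta:=\frac{\lambda_b}{1+\lambda_b},\quad \rho:=\Big(\frac{n\lambda_H}{\lambda_W}\Big)^{1/4},\quad \omega:=\max\{\rho,1/\rho\}. \tag{3}
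$$

**Definition 1** (Error bound). *Let $\phi$ be a differentiable function with a non-empty set $\mathcal X_\phi$ of global minimizers. It satisfies the error bound with radius $\delta$ and constant $\kappa$ if*

$$
\operatorname{dist}(x,\mathcal X_\phi)\le\kappa\|\nabla\phi(x)\|_F\quad\text{whenever}\quad\operatorname{dist}(x,\mathcal X_\phi)\le\delta .
$$

This is the property from which the framework of Luo and Tseng [3] derives local linear convergence of descent methods. We give short, self-contained proofs that it holds with radius $\delta=\sqrt c/(2\omega)$ and an explicit constant independent of $d$

- for Problem (1), if $\mu<1$ (Theorem 1);
- for Problem (2), if $K\ge2$ and $\beta<\mu<1$ (Theorem 2).

These statements contain both theorems of [1], with the same parameter ranges and the same radius. Indeed, [1, Theorems 1 and 2] concern the reduced problems obtained by replacing $(n,\lambda_H)$ with $(1,n\lambda_H)$, and this replacement changes nothing in (3). Theorem 1 also gives, with a larger radius, the bound for the full problem that follows from [1, Lemma 2].

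The proof in [1] first solves for the optimal set. It then shows in turn that the two factors are nearly balanced, that they are nearly aligned, and that their singular values are nearly optimal. A separate argument passes to $n$ samples per class, and the chain of estimates is repeated with extra terms for the bias. Here a single identity, (7) below, yields the optimal set, the alignment and the singular values, for every $n$. The problem with a bias reduces to the problem without one through a single directional derivative.

The error bound for this model goes back to Wang et al. [2], and the optimal sets are known from [4, 5]. For general targets, Tao et al. [6] establish the closely related Kurdyka–Łojasiewicz property with exponent $1/2$. Chen et al. [7] prove an error bound for deep linear networks, starting from a classification of all critical points. We do not recover those more general results, since we use the orthogonality of the rows of $Y$. One can also obtain such properties from Hessian or symmetry criteria [8, 9], but these give an unspecified neighborhood rather than the radius $\delta$.

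Several ingredients are borrowed. Comparing one factor with its least-squares optimum is the idea of variable projection [10]. It appears in the study of neural collapse as the central path [11, 12], and in [1, Lemma 2] as the means of passing to $n$ samples. The rescaling that equalizes the penalties is standard (cf. [7, Lemma 1]). From [1] we keep the final rounding of singular values, the splitting along the all-ones vector, and the use of the gap $\mu-\beta$.

**Notation.** We write $\|\cdot\|$ for the spectral norm of a matrix or the Euclidean norm of a vector. Tuples of matrices and vectors carry the Frobenius norm. A $d\times k$ matrix has $\min\{d,k\}$ singular values, and $\mathcal O^{d\times k}$ is the set of such matrices whose singular values all equal $1$. For $d\ge k$ these are the matrices with orthonormal columns, but we need no assumption on $d$.

## 2 Error Bound for the Regularized MSE Loss

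Let $0<\mu<1$ and $c=1-\mu$, and let $E\in\mathbb R^{k\times\ell}$ satisfy $EE^T=I_k$. Both theorems will follow from the normalized problem

$$
\min_{A\in\mathbb R^{d\times k},\,B\in\mathbb R^{d\times\ell}}\ g(A,B):=\frac12\|A^TB-E\|_F^2+\frac\mu2\|A\|_F^2+\frac\mu2\|B\|_F^2, \tag{4}
$$

whose partial gradients are

$$
G_A=BB^TA-BE^T+\mu A,\qquad G_B=(AA^T+\mu I)B-AE .
$$

Let $M:=A^TA+\mu I$. The idea is that a small gradient forces $BE^T$ to be close to both $AM$ and $AM^{-1}$.

**Lemma 1.** *Every $(A,B)$ satisfies*

$$
\|A(A^TA-cI)\|_F\le\tau\qquad\text{and}\qquad\|B-AE\|_F\le2\tau,
$$

*where $\tau:=\mu^{-1}\big[(\|A\|^2+\mu)\|G_A\|_F+(1+\|A\|\|B\|)\|G_B\|_F\big]$.*

*Proof.* Since $(AA^T+\mu I)A=AM$, we have $G_B^TA=(B^TA-E^T)M+\mu E^T$ and $(AA^T+\mu I)^{-1}A=AM^{-1}$. Hence

$$
R_1:=\mu^{-1}(G_AM-BG_B^TA)=AM-BE^T, \tag{5}
$$

$$
R_2:=(AA^T+\mu I)^{-1}G_B=B-AM^{-1}E . \tag{6}
$$

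The definitions of $R_1$ and $R_2$ give $\|R_1\|_F+\|R_2\|_F\le\tau$. Using $EE^T=I$ to eliminate $B$, we get

$$
A(M-M^{-1})=R_1+R_2E^T . \tag{7}
$$

Let $\sigma_i$ be the singular values of $A$ and $m_i:=\sigma_i^2+\mu$. Then $\|A\psi(M)\|_F^2=\sum_i\sigma_i^2\psi(m_i)^2$ for any real function $\psi$ on $(0,\infty)$. As $1$ lies between $m_i$ and $1/m_i$, it follows that

$$
\max\big\{\|A(M-I)\|_F,\ \|A(M^{-1}-I)\|_F\big\}\le\|A(M-M^{-1})\|_F\le\tau .
$$

This proves both claims, because $M-I=A^TA-cI$ and $B-AE=R_2+A(M^{-1}-I)E$. □

**Proposition 1.** *The optimal set of Problem (4) is*

$$
\mathcal X_g=\{(\sqrt c\,U,\ \sqrt c\,UE):U\in\mathcal O^{d\times k}\}, \tag{8}
$$

*and $g$ satisfies the error bound with radius $\sqrt c/2$ and constant $16/(\mu c)$.*

*Proof.* Minimizers exist because $g$ is coercive. They have $\tau=0$, so they satisfy $B=AE$ by Lemma 1. Moreover,

$$
g(A,AE)=\frac k2+\sum_i\Big(\frac{\sigma_i^4}2-c\sigma_i^2\Big)
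$$

is least exactly when every $\sigma_i$ equals $\sqrt c$. This gives (8).

Now let $\operatorname{dist}((A,B),\mathcal X_g)\le\sqrt c/2$. Then $\|A\|,\|B\|\le3\sqrt c/2$, so

$$
\mu\tau\le\tfrac94\|G_A\|_F+\tfrac{13}4\|G_B\|_F\le4\|\nabla g(A,B)\|_F .
$$

Weyl's inequality gives $\sigma_i\ge\sqrt c/2$, and therefore $\sigma_i|\sigma_i^2-c|\ge\frac{3c}4|\sigma_i-\sqrt c|$. Let $\hat A$ be obtained from a singular value decomposition of $A$ by replacing each $\sigma_i$ with $\sqrt c$. Then $(\hat A,\hat AE)\in\mathcal X_g$, and Lemma 1 gives $\|A-\hat A\|_F\le4\tau/(3c)$. Passing through the point $(A,AE)$, we conclude that

$$
\operatorname{dist}((A,B),\mathcal X_g)\le\|B-AE\|_F+\sqrt2\,\|A-\hat A\|_F\le\frac{4\tau}c\le\frac{16}{\mu c}\|\nabla g(A,B)\|_F .\qquad\square
$$

**Theorem 1.** *Let $\mu<1$, that is, $\lambda_W\lambda_H<1/(nK^2)$. Then the optimal set of Problem (1) is*

$$
\mathcal X_F=\{(W,\ WY/\rho^2):W=\rho\sqrt c\,U,\ U\in\mathcal O^{d\times K}\},
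$$

*and $F$ satisfies the error bound with*

$$
\delta=\frac{\sqrt c}{2\omega},\qquad\kappa=\frac{16N\omega^2}{\mu c}.
$$

*Proof.* Take $E:=Y/\sqrt n$ and $T(W,H):=(W/\rho,\ \rho H/\sqrt n)$. Then $KF=g\circ T$, so $\mathcal X_F=T^{-1}\mathcal X_g$, which is the stated set. The linear map $T$ satisfies $\|T\|\le\omega$ and $\|T^{-1}\|\le\sqrt n\,\omega$. If $\operatorname{dist}(x,\mathcal X_F)\le\delta$, then $\operatorname{dist}(Tx,\mathcal X_g)\le\sqrt c/2$, and Proposition 1 applies at $Tx$. It remains to note that

$$
\operatorname{dist}(x,\mathcal X_F)\le\sqrt n\,\omega\operatorname{dist}(Tx,\mathcal X_g),\qquad\|\nabla g(Tx)\|_F\le K\sqrt n\,\omega\,\|\nabla F(x)\|_F . \tag{9}
$$

□

## 3 Error Bound with a Bias Term

In this section, $K\ge2$ and $\beta<\mu<1$. Let

$$
\gamma:=\min\{\mu-\beta,\ \lambda_b\}\in(0,1),\qquad b^*:=\frac{1-\beta}K\mathbf 1_K=\frac{\mathbf 1_K}{K(1+\lambda_b)} .
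$$

Fix orthogonal matrices $V=[\bar V,\ \mathbf 1_K/\sqrt K]$ and $Q=[\bar Q,\ \mathbf 1_N/\sqrt N]$. From $Y\mathbf 1_N=n\mathbf 1_K$, $Y^T\mathbf 1_K=\mathbf 1_N$ and $YY^T=nI$, we obtain

$$
\frac1{\sqrt n}V^TYQ=\begin{bmatrix}E&0\\0&1\end{bmatrix}\quad\text{with}\quad EE^T=I_{K-1}.
$$

Let $g$ be the function (4) for this $E$. We introduce new coordinates $(A,B,z)$, where $z=(a,h,v,s)\in\mathbb R^d\times\mathbb R^d\times\mathbb R^{K-1}\times\mathbb R$, by

$$
[A,\ a]:=\frac1\rho WV,\qquad[B,\ h]:=\frac\rho{\sqrt n}HQ,\qquad\begin{bmatrix}v\\s\end{bmatrix}:=\sqrt K\,V^T(b-b^*). \tag{10}
$$

In these coordinates, $K\|b\|^2=\|v\|^2+(s+1-\beta)^2$ and

$$
\frac1{\sqrt n}V^T(W^TH+b\mathbf 1_N^T-Y)Q=\begin{bmatrix}A^TB-E&A^Th+v\\a^TB&a^Th+s-\beta\end{bmatrix}.
$$

When we expand the squares, the terms $-2\beta s$ and $2\lambda_b(1-\beta)s$ cancel. Thus $K\tilde F$ becomes

$$
\Phi(A,B,z):=g(A,B)+\tfrac12(p+q)+\tfrac\beta2, \tag{11}
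$$

where

$$
\begin{aligned}
p&:=\|B^Ta\|^2+\|A^Th+v\|^2+\mu(\|a\|^2+\|h\|^2)-2\beta a^Th+\lambda_b\|v\|^2,\\
q&:=(a^Th+s)^2+\lambda_bs^2 .
\end{aligned}
$$

Since $2a^Th\le\|a\|^2+\|h\|^2$, we have

$$
p+q\ge\|B^Ta\|^2+\|A^Th+v\|^2+\gamma\|z\|^2 . \tag{12}
$$

**Proposition 2.** *Let $K\ge2$ and $\beta<\mu<1$. Then $\mathcal X_\Phi=\mathcal X_g\times\{0\}$, and the optimal set of Problem (2) is*

$$
\mathcal X_{\tilde F}=\{(W,\ WY/\rho^2,\ b^*):W=\rho\sqrt c\,U\bar V^T,\ U\in\mathcal O^{d\times(K-1)}\}.
$$

*Proof.* The sum $p+q$ vanishes when $z=0$, and it is positive otherwise by (12). So (11) gives the first claim. The second follows from (8), (10) and $\sqrt n\,E\bar Q^T=\bar V^TY$. □

**Theorem 2.** *Let $K\ge2$ and $\beta<\mu<1$, that is,*

$$
\frac{\lambda_b^2}{nK^2(1+\lambda_b)^2}<\lambda_W\lambda_H<\frac1{nK^2}.
$$

*Then $\tilde F$ satisfies the error bound with*

$$
\delta=\frac{\sqrt c}{2\omega},\qquad\kappa=N\omega^2\Big(\frac{32}{\mu c\sqrt\gamma}+\frac2\gamma\Big).
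$$

*Proof.* Let $\operatorname{dist}((W,H,b),\mathcal X_{\tilde F})\le\delta$, and put $\varepsilon:=\|\nabla\Phi(A,B,z)\|_F$. The linear map $(W,H)\mapsto(A,B,a,h)$ has norm at most $\omega$. Hence Proposition 2 gives

$$
\operatorname{dist}((A,B),\mathcal X_g)\le\sqrt c/2,\qquad\|a\|,\|h\|\le\sqrt c/2\le1/2 . \tag{13}
$$

Replacing $z$ with $(ta,th,tv,t^2s)$ multiplies $p$ by $t^2$ and $q$ by $t^4$, and it leaves $g$ unchanged. Differentiating (11) at $t=1$, and using (12) and $q\ge0$, we find

$$
\gamma\|z\|^2\le p+q\le p+2q=\langle\nabla_z\Phi,\ (a,h,v,2s)\rangle\le2\varepsilon\|z\| .
$$

Therefore $\|z\|\le2\varepsilon/\gamma$ and $p+q\le4\varepsilon^2/\gamma$.

Next, (11) shows that

$$
\nabla_{(A,B)}\Phi-\nabla g=\big(h(A^Th+v)^T,\ a(B^Ta)^T\big).
$$

By (12) and (13), the right-hand side has norm at most $\frac12\sqrt{p+q}\le\varepsilon/\sqrt\gamma$. Thus $\|\nabla g(A,B)\|_F\le\varepsilon+\varepsilon/\sqrt\gamma\le2\varepsilon/\sqrt\gamma$. Proposition 1 applies by (13) and yields

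$$
\operatorname{dist}((A,B,z),\mathcal X_\Phi)\le\operatorname{dist}((A,B),\mathcal X_g)+\|z\|\le\Big(\frac{32}{\mu c\sqrt\gamma}+\frac2\gamma\Big)\varepsilon .
$$

Finally, the inverse of the affine map (10) has Lipschitz constant $\max\{\rho,\sqrt n/\rho,1/\sqrt K\}\le\sqrt n\,\omega$. As in (9), returning to $(W,H,b)$ multiplies the constant by at most $Kn\omega^2=N\omega^2$. □
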